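\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bH}{\mathfrak b_H}
\newcommand{\cc}{\mathfrak c}
\newcommand{\CC}{\mathfrak C}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[Stationary Density Estimation without Dissipativity]{Minimax Rates for the Stationary Density of a Scalar Fractional SDE without Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We estimate the stationary density of a scalar equation with additive fractional Brownian noise, for any Hurst index $H\in(0,1)$. The drift is only assumed to be Lipschitz and, outside a compact set, to point inwards with size at least $\theta|x|^{1-1/H}$. It may have arbitrarily deep wells and may vanish at infinity. We introduce a persistence exponent $\lambda_H(\theta)$ and assume that $\lambda_H(\theta)>1$. For $n$ observations with step $\Delta$, where $n\Delta\to\infty$ and $n\Delta^2\le1$, and for a large enough Lipschitz bound, the minimax mean integrated squared error is $(n\Delta)^{-\min\{1,\,2-2H,\,\lambda_H(\theta)-1\}+o(1)}$. For every $H$, the third exponent is the smallest one on a nonempty interval of values of $\theta$. A projection estimator which depends on neither $H$ nor the drift class attains the rate.
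\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $B$ be a two-sided fractional Brownian motion of Hurst index $H\in(0,1)$, let $b:\R\to\R$ be a Lipschitz function, and let $X$ be a stationary solution to
\begin{equation}\label{main}
X_t=X_0+\int_0^tb(X_s)ds+\sigma B_t .
\end{equation}
After a change of unit we may take $\sigma=1$, and we do so. The process is observed at the times $t_i=i\Delta$, $i=1,\dots,n$, and $T:=n\Delta$. The aim is to estimate the density $f=f_b$ of $X_0$. We put
\[
\bH:=1\wedge(2-2H)\quad\text{and}\quad\gamma:=1/H-1 .
\]

This problem has been studied for drifts which contract distances. Under a dissipativity condition, which reads $b'\le-\mathfrak m<0$ in dimension one, Bertin, Klutchnikoff, Panloup and Varvenne \cite{BKPV} prove a concentration inequality and apply it to kernel estimators. Marie \cite{MARIE} deduces from it a risk bound and an oracle inequality for projection estimators. His variance term is of order $m^4T^{-\bH}$ for $m$ trigonometric functions. Amorino, Nualart, Panloup and Sieber \cite{ANPS} obtain faster pointwise rates, though still slower than $T^{-\bH}$. They allow a sufficiently small expansion on a compact set, with contraction outside. See also Hairer \cite{HAIRER} on ergodicity, Li, Panloup and Sieber \cite{LPS} on the regularity of $f$, and Pag\`es and Panloup \cite{PP} on Wasserstein rates for the occupation measure.

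For $H=1/2$, contraction is known to be irrelevant. The rate $T^{-1}$ is governed by integrability conditions (see Kutoyants \cite{KUT}), and a drift of size $\theta/|x|$ gives polynomial mixing when $\theta$ is large enough (see Veretennikov \cite{VER}). These results use the Markov property, which fails for $H\neq1/2$. In that case, the simulations of Guggenberger, Chechkin and Metzler \cite{GCM} and the optimal fluctuation calculations of Meerson and Sasorov \cite{MS} single out $|x|^{-\gamma}$ as the borderline size of a confining drift. This leaves two statistical questions. How much confinement does the rate $T^{-\bH}$ require? What is the best rate when there is less?

To answer them, for $\theta,R,L>0$ let $\mathcal D(\theta,R,L)$ be the set of $L$-Lipschitz functions $b$ such that
\[
{\rm sgn}(x)b(x)\le-\theta|x|^{-\gamma}\quad\text{whenever }|x|\ge R .
\]
Let $p_\theta(t)$ be the probability that the solution to the scale invariant equation
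\begin{equation}\label{model}
V_u=x+B_u-\theta\int_0^uV_s^{-\gamma}ds,
\end{equation}
started from $x=1$, stays positive on $[0,t]$. Proposition \ref{exponent} shows that $p_\theta(t)=t^{-\lambda_H(\theta)+o(1)}$ for a continuous nondecreasing function $\lambda_H$. It also shows that the equations
\[
\lambda_H(\theta_H)=1\quad\text{and}\quad\lambda_H(\theta_H^*)=1+\bH
\]
define two numbers $0<\theta_H<\theta_H^*<\infty$. We will see that for $\theta>\theta_H$, each $b\in\mathcal D(\theta,R,L)$ has a unique stationary solution, and that $f_b\in\mathbb L^2(\R)$. Our main result concerns the minimax risk
\[
\mathcal R_n:=\inf_{\widetilde f}\sup_{b\in\mathcal D(\theta,R,L)}\E(\|\widetilde f-f_b\|^2),
\]
where $\widetilde f$ ranges over all estimators based on $X_{t_1},\dots,X_{t_n}$.

\begin{theorem}\label{minimax}
Let $H\in(0,1)$, $\theta>\theta_H$, $R>0$ and $L\ge\theta R^{-1/H}/H$. Assume that $\Delta=\Delta_n$ satisfies $T=n\Delta\to\infty$ and $n\Delta^2\le1$.
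\begin{enumerate}
\item If $\theta>\theta_H^*$, then $\mathcal R_n\asymp T^{-\bH}$.
\item If $\theta\le\theta_H^*$, then $\mathcal R_n=T^{-(\lambda_H(\theta)-1)+o(1)}$.
\end{enumerate}
In both cases, the rate is attained by the projection estimator
\begin{equation}\label{sinc}
\widehat f(x):=\frac1n\sum_{i=1}^n\frac{\sin(\Delta^{-1/2}(x-X_{t_i}))}{\pi(x-X_{t_i})},
\end{equation}
and the lower bound remains true if the whole path $(X_t)_{t\in[0,T]}$ is observed.
\end{theorem}

In particular, the risk of $\widehat f$ is $O(T^{-\bH})$ for every Lipschitz drift such that ${\rm sgn}(x)|x|^\gamma b(x)\to-\infty$ as $|x|\to\infty$. This covers $b=-\tanh$, multiple wells of any depth and, for $H<1/2$, some bounded potentials. The second regime has no counterpart for dissipative drifts. There, the risk is governed by rare long excursions, and its exponent takes every value in $(0,\bH]$.

Section \ref{s_prelim} collects Gaussian inequalities and constructs $\lambda_H$. Section \ref{s_sync} contains the estimate which replaces contraction: outside an event of probability $\ell^{1-\lambda_H(\theta)+o(1)}$, the last $\ell$ units of noise determine $X_0$ up to any negative power of $\ell$. The risk bound follows in Section \ref{s_risk}, and the lower bounds are proved in Section \ref{s_lower}.

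\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item $\|.\|$ is the norm of $\mathbb L^2(\R)$. The Fourier transform of a function or a measure $\nu$ is $\nu^*(\omega)=\int e^{{\rm i}\omega x}\nu(dx)$.
\item For an interval $I$, $|I|$ is its length and $\osc_IB:=\sup_{s,t\in I}|B_t-B_s|$. The increments of $B$ within $I$ span a closed Gaussian space $\mathcal H_I$ and generate a $\sigma$-algebra $\mathcal G_I$.
\item For $s,t\in\R$, $\Phi_{s,t}(x)$ is the value at time $t$ of the solution to (\ref{main}) which equals $x$ at time $s$.
\item The constants $\cc,\CC>0$ may change from line to line. They depend on $H,\theta,R,L$ and on the auxiliary parameters fixed in each statement or proof. They do not depend on $b\in\mathcal D(\theta,R,L)$, $n$, $\Delta$ or the projection space.
\end{enumerate}

\section{Preliminaries: Gaussian inequalities and the persistence exponent}\label{s_prelim}
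We use standard facts on Gaussian measures without further reference (see \cite{BOG,JANSON}). One of them is that $\Pp(\osc_IB>x|I|^H)\le\CC e^{-\cc x^2}$.

The correlation of two Gaussian spaces is the supremum of $\E(UV)$ over their unit vectors $U$ and $V$. Write $\rho(I,J)$ for the correlation of $\mathcal H_I$ and $\mathcal H_J$. It is invariant under translations and dilations of time. Norros and Saksman \cite[Section 4]{NS} prove that, for real $k\ge2$,
\begin{equation}\label{angle}
\rho([0,1],[k,k+1])\le\CC k^{2H-2}\quad\text{and}\quad\rho([0,1],[k,\infty))\le\CC k^{H-1}.
\end{equation}
We also need the following inequality of Chen, Dafnis and Paouris \cite[Theorem 1(i)]{CDP}. Suppose that jointly Gaussian spaces $\mathcal H_1,\dots,\mathcal H_N$ satisfy $\E((\sum_kU_k)^2)\le p\sum_k\E(U_k^2)$ for all $U_k\in\mathcal H_k$. Then
\begin{equation}\label{holder}
\E\Big(\prod_kF_k\Big)\le\prod_k\E(F_k^p)^{1/p}
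\end{equation}
for bounded, nonnegative and $\sigma(\mathcal H_k)$-measurable $F_k$. It is stated there in finite dimension, and extends by martingale convergence. For two events attached to spaces of correlation at most $\rho$, it gives
\begin{equation}\label{nelson}
\Pp(A\cap A')\le(\Pp(A)\Pp(A'))^{1/(1+\rho)} .
\end{equation}

\begin{lemma}\label{blocks}
Let $\ell>0$, let $I$ be an interval with $|I|\le3\ell$, and put $I_k:=I+k\ell$ for $k=1,\dots,N$.
\begin{enumerate}
\item If the $F_k$ are centered $\mathcal G_{I_k}$-measurable variables in a separable Hilbert space with norm $|.|$, then
$\E(|\sum_kF_k|^2)\le\CC N^{2-\bH}\max_k\E(|F_k|^2)$.
\item If $A_k\in\mathcal G_{I_k}$ and $\Pp(A_k)\le\eta/4$ for every $k$, then
$\Pp(\sum_k\mathbf 1_{A_k}\ge\eta N)\le\exp(-\cc\eta N^{\bH})$.
\end{enumerate}
The constants depend only on $H$.
\end{lemma}
\begin{proof}
By (\ref{angle}), or by independence if $H=1/2$, we have $p:=\max_j\sum_k\rho(I_j,I_k)\le\CC N^{1-\bH}$. Gebelein's inequality says that the correlation of square integrable functions of two Gaussian spaces is at most the correlation of the spaces. Applying it to each coordinate gives the first claim. Next, (\ref{holder}) holds with this $p$, so
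\[
\E\Big(\exp\Big(\frac1p\sum_k\mathbf 1_{A_k}\Big)\Big)\le(1+(e-1)\eta/4)^{N/p}\le e^{\eta N/(2p)} .
\]
Markov's inequality gives the second claim.
\end{proof}

We turn to Equation (\ref{model}), with $\theta\ge0$. We say that $V$ \emph{survives} as long as it is positive. By self-similarity, the probability of surviving until time $t$ from $x$ is $p_\theta(t/x^{1/H})$. We will often use the following comparison. If $U$ is continuous and positive on $[0,t]$, then
\begin{equation}\label{comparison}
U_u+\theta\int_0^uU_s^{-\gamma}ds\le x+B_u\ \text{ for all }u\le t
\quad\Longrightarrow\quad V\ge U\text{ on }[0,t].
\end{equation}
Indeed, on any interval $[0,t']$ on which $V$ is positive, $(U_u-V_u)_+$ is at most a multiple of $\int_0^u(U_s-V_s)_+ds$, and Gronwall's lemma applies.

\begin{proposition}\label{exponent}
For every $\theta\ge0$, the limit $\lambda_H(\theta):=-\lim_{t\to\infty}\log p_\theta(t)/\log t$ exists and is finite. The function $a\mapsto\lambda_H(a^{1/H})$ is convex, nondecreasing and continuous on $\R_+$. It equals $1-H$ at $0$ and tends to infinity. Consequently, $\lambda_H$ takes each value in $(1-H,\infty)$ exactly once.
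\end{proposition}
\begin{proof}
By (\ref{comparison}), $p_\theta(t)$ is nonincreasing in $\theta$. Molchan's theorem \cite{MOL} states that $p_0(t)=t^{-(1-H)+o(1)}$.

\smallskip\noindent\textbf{Step 1: a lower bound.} Take $U_u=(1+u)^H/4$ in (\ref{comparison}). Since $H\gamma=1-H$, there is a constant $\cc_\theta$ such that $V$ survives until $t$ whenever $B_u\ge\cc_\theta u^H-3/4$ on $[0,t]$. The covariance of $B$ is nonnegative. By Slepian's lemma, the probability of this event is at least the product of the corresponding probabilities on $[0,1],[1,2],[2,4],\dots$ These factors are bounded away from $0$, because $B$ is self-similar and has full support. Hence $p_\theta(t)\ge\cc t^{-\CC}$ for $t\ge1$.

\smallskip\noindent\textbf{Step 2: existence of the limit.} Let $\tau(y)$ be the smallest integer $t\ge1$ with $p_\theta(t)\le e^{-y}$. For $y,y'\ge3$, put $w=y+y'$, $t=\tau(y)$ and $t'=\tau(y')$. By (\ref{angle}), there is $K\in[2,\CC w^{1/(1-H)}]$ such that $\rho([0,t],[Kt,\infty))\le1/w$. Let $x=1+\sqrt{2w}(Kt)^H$, so that $\Pp(1+B_{Kt}>x)\le e^{-w}$.

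Suppose that $V$ survives until $Kt+x^{1/H}t'$ and that $1+B_{Kt}\le x$. Then $V$ survives until $t$, and the solution started from $x$ at time $Kt$ survives for a time $x^{1/H}t'$. By (\ref{nelson}),
\[
p_\theta(Kt+x^{1/H}t')\le e^{-w}+e^{-w/(1+1/w)}\le e^{2-w}.
\]
So $g(k):=\log\tau(k+2)$ satisfies $g(k+k')\le g(k)+g(k')+\CC\log(k+k')$ for all integers $k,k'\ge1$. The error term is increasing and $\sum_kk^{-2}\log k<\infty$. The subadditive lemma of de Bruijn and Erd\H os \cite{DBE} therefore shows that $g(k)/k$ has a finite limit. This limit is positive by Step 1. Since $p_\theta$ is monotone, $\lambda_H(\theta)$ exists and is its reciprocal.

\smallskip\noindent\textbf{Step 3: convexity.} The map $(a,u)\mapsto a^{1+\gamma}u^{-\gamma}$ is convex on $\R_+\times(0,\infty)$, and $1+\gamma=1/H$. By (\ref{comparison}), the pairs $(a,B)$ for which $V$ survives until $t$ with $\theta=a^{1/H}$ form a convex set. Gaussian measures are log-concave, so $a\mapsto-\log p_{a^{1/H}}(t)$ is convex. Hence $a\mapsto\lambda_H(a^{1/H})$ is convex. Being finite and nondecreasing, it is continuous on $\R_+$.

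\smallskip\noindent\textbf{Step 4: divergence.} If $V$ survives until $u$ and $S:=1+\sup_{[0,u]}B$, then $V\le S$ on $[0,u]$. So $\theta uS^{-\gamma}\le S$, that is $S\ge(\theta u)^H$. Survival until $2^N$ thus forces
\[
\Sigma:=\sum_{j=1}^N2^{-jH}\sup_{[0,2^j]}B\ge\theta^HN-\CC ,
\]
where the constants of this step depend only on $H$. We have $\E(\Sigma)\le\CC N$. For $u\in[0,2^i]$ and $v\in[0,2^j]$,
\[
2^{-(i+j)H}\E(B_uB_v)\le\CC2^{-(H\wedge(1-H))|i-j|}.
\]
So $\Sigma$ is a supremum of centered Gaussian variables of variance at most $\CC N$. Gaussian concentration gives $\lambda_H(\theta)\ge\cc(\theta^H-\CC)_+^2$.
\end{proof}

\begin{example}
For $H=1/2$, $V$ is a Bessel process of dimension $1-2\theta$. Then $\lambda_H(\theta)=\theta+1/2$, $\theta_H=1/2$ and $\theta_H^*=3/2$.
\end{example}

\section{Stationary solution and synchronization}\label{s_sync}
The aim of this section is to measure how fast the flow forgets its initial condition. For qualitative synchronization results on order-preserving systems, see Flandoli, Gess and Scheutzow \cite{FGS}.

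\begin{assumption}\label{a_b}
The drift $b$ belongs to $\mathcal D(\theta,R,L)$ with $\theta>\theta_H$.
\end{assumption}

We fix $\alpha\in(1,\lambda_H(\theta))$. The difference of two solutions solves a linear equation with a coefficient bounded by $L$. This gives two facts.
\begin{itemize}
\item[(F1)] $\Phi_{s,t}$ is increasing, with difference quotients between $e^{-L|t-s|}$ and $e^{L|t-s|}$.
\item[(F2)] Let $s\le t$. Adding a nondecreasing $C^1$ function $h$ to $B$ increases $\Phi_{s,t}(x)$ by $h(t)-h(s)$ times a factor between $e^{-L(t-s)}$ and $e^{L(t-s)}$.
\end{itemize}
The squared Cameron--Martin norm of a function $h$ is a multiple of $\int|\omega|^{2H-1}|(h')^*(\omega)|^2d\omega$. So we can fix a smooth nondecreasing $h$ of norm one, with $h(0)=0$ and with $h'$ supported in $(-1,0)$. Put $\mathfrak h:=h(0)-h(-1)>0$. For an integer $k\le0$, let $h_k:=h(.-k)$, and let $\xi_k\in\mathcal H_\R$ be the standard Gaussian variable such that $\E(\xi_kB_t)=h_k(t)$ for all $t$.

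As in the construction of Loynes \cite{LOY} for queues, consider the envelope
\[
\mathcal K_t:=\Big[\inf_{s\le t}\Phi_{s,t}(-R),\ \sup_{s\le t}\Phi_{s,t}(R)\Big].
\]
It contains $[-R,R]$, and $\Phi_{s,t}(\mathcal K_s)\subset\mathcal K_t$ for $s\le t$.

For $k\in\mathbb Z$ and $t\ge0$, let $E_k(t)\in\mathcal G_{[k-1,k+t]}$ be the following event: for some $u\in[k-1,k]$, either $\Phi_{u,.}(R)\ge R$ on $[u,k+t]$, or $\Phi_{u,.}(-R)\le-R$ on $[u,k+t]$. At time $k$, such a trajectory has absolute value at most $R+\osc_{[k-1,k]}B$. By (\ref{comparison}) and symmetry, for $t\ge1$,
\begin{equation}\label{excursion}
\Pp(E_k(t))\le\CC e^{-\cc(\log t)^2}+2p_\theta\big(t/(R+\log t)^{1/H}\big)\le\CC t^{-\alpha}.
\end{equation}

\begin{lemma}\label{compact}
Under Assumption \ref{a_b}, almost surely all the $\mathcal K_t$ are bounded. Moreover, for every $\eta\in(0,1)$ there is $M\ge R$, not depending on $b$, such that for every integer $\ell\ge1$, with probability at least $1-\CC\ell^{1-\alpha}$,
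\[
\mathcal K_0\subset[-\ell,\ell]\quad\text{and}\quad
\#\{j\in\{-\ell,\dots,0\}:\mathcal K_j\not\subset[-M,M]\}\le\eta\ell .
\]
\end{lemma}
\begin{proof}
Let $w\ge1$ be an integer. Call an integer $j$ \emph{$w$-covered} if $E_k(j-k)$ holds for some $k\le j-w$. By (\ref{excursion}), this has probability at most $\CC w^{1-\alpha}$.

Suppose that $j$ is not $w$-covered and that $\Phi_{s,j}(R)>R$ for some $s\le j$. The last time $u\le j$ at which this trajectory equals $R$ satisfies $u>j-w$. The drift is negative after $u$, so $\Phi_{s,j}(R)\le R+B_j-B_u$. The same argument applies below $-R$, whence
\begin{equation}\label{uncovered}
\sup\{|x|:x\in\mathcal K_j\}\le R+\osc_{[j-w,j]}B .
\end{equation}
Letting $w\to\infty$ shows that the $\mathcal K_j$ are bounded, and so is $\mathcal K_t\subset\Phi_{\lceil t\rceil,t}(\mathcal K_{\lceil t\rceil})$. Taking $w=\ell$ gives the claim on $\mathcal K_0$.

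For the last claim we may assume that $\ell$ is large. Choose $\alpha'\in(\alpha,\lambda_H(\theta))$, and define $\varepsilon>0$ by $\alpha'(1-\varepsilon)=\alpha$. For $i\ge1$ and $q\in\mathbb Z$, put
\[
A_{i,q}:=\bigcup_{q2^i\le k<(q+1)2^i}E_k(2^i)\in\mathcal G_{[(q-1)2^i,(q+2)2^i]} .
\]
By (\ref{excursion}) with $\alpha'$, $\Pp(A_{i,q})\le\CC2^{i(1-\alpha')}$. Take $w=2^{i_0}$, with $i_0$ so large that $\Pp(A_{i,q})\le i^{-2}/4$ for $i\ge i_0$ and $15\sum_{i\ge i_0}i^{-2}\le\eta/2$.

If $j$ is $w$-covered, then some $A_{i,q}$ holds with $i\ge i_0$ and $j\in[q2^i,(q+3)2^i)$. We only consider the values of $q$ for which this interval meets $[-\ell,0]$. Their number $N_i$ lies between $\ell2^{-i}$ and $\ell2^{-i}+4$.

A union bound shows that none of the events with $2^i>\ell^{1-\varepsilon}$ occurs, except with probability $\CC\ell^{1-\alpha}$. For $2^i\le\ell^{1-\varepsilon}$, Lemma \ref{blocks}(2) shows that at most $i^{-2}N_i$ of them occur, except with probability $\exp(-\cc\ell^{\varepsilon\bH}/(\log\ell)^2)$. Outside these exceptional events, the number of $w$-covered integers in $[-\ell,0]$ is at most
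\[
\sum_{i\ge i_0}3\cdot2^i\cdot i^{-2}\cdot5\ell2^{-i}\le\eta\ell/2 .
\]
Finally, apply Lemma \ref{blocks}(2) to the events $\{\osc_{[(q-1)w,(q+1)w]}B>M-R\}$, with $M$ large. Except with probability $\exp(-\cc\ell^{\bH})$, the right-hand side of (\ref{uncovered}) exceeds $M$ for at most $\eta\ell/2$ integers $j\in[-\ell,0]$.
\end{proof}

We can now prove the key estimate. A point between two trajectories has a backward trajectory which is trapped between them. We show that this is very unlikely, because there are many different times at which a bounded change of the noise would set it free. Counting local modifications in this way is a familiar device in percolation theory.

\begin{theorem}\label{sync}
Under Assumption \ref{a_b}, for every $\alpha\in(1,\lambda_H(\theta))$, every $\mathfrak a>0$ and every integer $\ell\ge1$,
\[
\Pp\big(|\Phi_{-\ell,0}(\mathcal K_{-\ell})|>\ell^{-\mathfrak a}\big)\le\CC\ell^{1-\alpha}.
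\]
\end{theorem}
\begin{proof}
Put $J_\ell:=\Phi_{-\ell,0}(\mathcal K_{-\ell})$. Fix an integer $Q\ge2(\mathfrak a+\alpha)$, and let $\eta:=1/(8Q)$. We may assume that $\ell$ is large.

\smallskip\noindent\textbf{Step 1: two typical events.} Lemma \ref{compact}, with $1/8$ in place of $\eta$, provides a level $M$ and an event $\Omega_1$. Let $Z_t:=\sup_{s\le t}\Phi_{s,t}(M)$. Since $b\in\mathcal D(\theta,M,L)$, the lemma also applies with $M$ in place of $R$. It provides $M'$ such that
\[
\Omega_2:=\big\{\#\{j\in\{-\ell,\dots,0\}:Z_j>M'\}\le\eta\ell\big\}
\]
has probability at least $1-\CC\ell^{1-\alpha}$. Put $\Xi:=\max_{-\ell<k\le0}|\xi_k|$ and $\Omega_0:=\Omega_1\cap\Omega_2\cap\{\Xi\le(\log\ell)^{2/3}\}$. Then $\Pp(\Omega_0^c)\le\CC\ell^{1-\alpha}$.

Fix $z\in\R$, and let $Y_t:=\Phi_{0,t}(z)$ for $t\le0$. Call an integer $k\in(-\ell,0]$ a \emph{visit} if $|Y_{k-1}|\le M$ and $|Y_k|\le M$. Let $N$ be the number of visits. If $z\in J_\ell$, then $Y_t\in\mathcal K_t$ on $[-\ell,0]$, so that $N\ge3\ell/4$ on $\Omega_1$. For $q=0,\dots,Q$, put
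\[
\Gamma_q:=\Omega_2\cap\{\Xi\le(\log\ell)^{2/3}+q\kappa\}\cap\{N\ge(3/4-4q\eta)\ell\},
\]
where $\kappa:=e^{2L}(M+M'+1)/\mathfrak h$. Thus $\Omega_0\cap\{z\in J_\ell\}\subset\Gamma_0$.

\smallskip\noindent\textbf{Step 2: local modifications.} Let $q<Q$. On $\Gamma_q$, among the $\lceil2\eta\ell\rceil$ smallest visits $k$, at least $\eta\ell$ satisfy $Z_{k-1}\le M'$. Let $\Gamma_{q,k}$ be the event that $\Gamma_q$ holds and that $k$ is one of these visits. Then
\[
\sum_k\Pp(\Gamma_{q,k})\ge\eta\ell\,\Pp(\Gamma_q).
\]
View events as sets of paths, and replace a path $B\in\Gamma_{q,k}$ by $B-\kappa h_k$. This changes neither $Y$ on $[k,0]$ nor $Z_{k-1}$. By (F2), no $Z_j$ increases. Each $\xi_j$ changes by at most $\kappa$. All the visits larger than $k$ are kept, so $N$ decreases by at most $\lceil2\eta\ell\rceil\le4\eta\ell$. Hence $\Gamma_{q,k}-\kappa h_k\subset\Gamma_{q+1}$.

By (F1) and (F2), $Y_{k-1}$ increases by at least $e^{-2L}\kappa\mathfrak h$. For the new path we therefore have $Y_{k-1}>M'\ge Z_{k-1}$. This forces $Y_s>M$ for every $s\le k-1$, since otherwise $Y_{k-1}\le\Phi_{s,k-1}(M)\le Z_{k-1}$. So $k$ can be read off the new path: it is the smallest integer with $|Y_k|\le M$. The sets $\Gamma_{q,k}-\kappa h_k$ are thus pairwise disjoint.

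By the Cameron--Martin formula and the bound on $\Xi$, for $\ell$ large,
\[
\Pp(\Gamma_{q+1})\ge\sum_k\E\big(\mathbf 1_{\Gamma_{q,k}}e^{\kappa\xi_k-\kappa^2/2}\big)
\ge\ell^{-1/4}\eta\ell\,\Pp(\Gamma_q)\ge\ell^{1/2}\Pp(\Gamma_q).
\]

\smallskip\noindent\textbf{Step 3: conclusion.} Iterating gives $\Pp(\Gamma_0)\le\ell^{-Q/2}$, uniformly in $z$. On $\Omega_0$ we have $J_\ell\subset\mathcal K_0\subset[-\ell,\ell]$, so
\[
\E(|J_\ell|\mathbf 1_{\Omega_0})=\int_{-\ell}^{\ell}\Pp(\Omega_0\cap\{z\in J_\ell\})dz\le2\ell^{1-\mathfrak a-\alpha}.
\]
Markov's inequality ends the proof.
\end{proof}

\begin{corollary}\label{stationary}
Under Assumption \ref{a_b}, $X_t:=\lim_{s\to-\infty}\Phi_{s,t}(0)$ exists almost surely and is the unique stationary solution to (\ref{main}). It satisfies $X_t\in\mathcal K_t$ for all $t$, and it enters $(-R,R)$ at arbitrarily negative times.
\end{corollary}
\begin{proof}
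The compact intervals $J_\ell$ decrease, and by Theorem \ref{sync} they shrink to a point. Since $\Phi_{s,0}(0)\in J_\ell$ for $s\le-\ell$, the limit $X_0$ exists. Then $X_t=\Phi_{0,t}(X_0)$ is a solution, and it is stationary because $B$ has stationary increments.

Let $X'$ be any stationary solution, extended to negative times together with its noise. It cannot stay in $[R,\infty)$ forever, because then $X_t'\le X_0'+B_t$ for $t\ge0$, whereas $\liminf_{t\to\infty}B_t=-\infty$. Likewise it cannot stay in $(-\infty,-R]$. The probability that $X'$ avoids $(-R,R)$ on $(-\infty,t]$ does not depend on $t$, so letting $t\to\infty$ shows that it is zero. Hence $X'_t\in\mathcal K_t$ for all $t$. So $X_0'\in\bigcap_\ell J_\ell$, and $X'=X$.
\end{proof}

\section{Risk bound on the projection estimators}\label{s_risk}
We first show that $f$ exists, and then bound the variance by means of Theorem \ref{sync}. Let $W$ be the Brownian motion in the Mandelbrot--Van Ness representation
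\[
B_t=\cc_H\int_\R\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)dW_u ,
\]
and let $\mathcal F_t\supset\mathcal G_{(-\infty,t]}$ be generated by the increments of $W$ before $t$. The next lemma uses the one-step approximation of Fournier and Printems \cite{FP}.

\begin{lemma}\label{fourier}
Under Assumption \ref{a_b}, let $\beta\in(1,1/H)$, $|\omega|\ge1$ and $v:=|\omega|^{-(1+\beta)/(1+H)}$, so that $v\le|\omega|^{-\beta}$. If $U$ solves (\ref{main}) and $U_s$ is $\mathcal F_s$-measurable, then
\[
|\E(e^{{\rm i}\omega U_{s+v}}|\mathcal F_s)|\le\CC|\omega|^{-\beta}.
\]
In particular, $X_0$ has a bounded continuous density $f\in\mathbb L^2(\R)$, and $|f^*(\omega)|\le\CC(1+|\omega|)^{-\beta}$ for every $\omega\in\R$.
\end{lemma}
\begin{proof}
Write $B_{s+u}-B_s=\overline B_u+\widetilde B_u$, where $\overline B$ is $\mathcal F_s$-measurable and $\widetilde B_u:=\cc_H\int_s^{s+u}(s+u-t)^{H-1/2}dW_t$. The process $\widetilde B$ is $H$-self-similar and independent of $\mathcal F_s$. Let $\overline U$ be the solution started from $U_s$ at time $s$ and driven by $\overline B$. It is $\mathcal F_s$-measurable, and Gronwall's lemma gives
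\[
|U_{s+v}-\overline U_{s+v}-\widetilde B_v|\le Le^Lv\sup_{[0,v]}|\widetilde B|.
\]
So the conditional expectation has modulus at most $\exp(-\cc\omega^2v^{2H})+\CC|\omega|v^{1+H}$. The second term equals $\CC|\omega|^{-\beta}$, and $\omega^2v^{2H}$ is a positive power of $|\omega|$. The claims on $f$ follow by Fourier inversion.
\end{proof}

\begin{assumption}\label{a_S}
The space $\mathcal S$ is a closed subspace of $\mathbb L^2(\R)$ made of locally absolutely continuous functions, and there is $D\ge1$ such that $\|\varphi'\|\le D\|\varphi\|$ for every $\varphi\in\mathcal S$.
\end{assumption}

Let $(\varphi_j)$ be an orthonormal basis of $\mathcal S$, finite or not. The projection estimator is
\[
\widehat f_{\mathcal S}:=\sum_j\Big(\frac1n\sum_{i=1}^n\varphi_j(X_{t_i})\Big)\varphi_j .
\]

\begin{example}
One can take $D=\sqrt{2m}$ for the first $m$ Hermite functions, and $D=\pi m$ for the functions $\sqrt2\sin(\pi jx)\mathbf 1_{[0,1]}(x)$, $1\le j\le m$. The functions whose Fourier transform vanishes outside $[-D,D]$ also form an admissible space. For $D=\Delta^{-1/2}$, it gives the estimator (\ref{sinc}).
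\end{example}

\begin{theorem}\label{risk}
Let Assumptions \ref{a_b} and \ref{a_S} hold. Let $\varepsilon>0$, and let $r\in(0,\bH]$ satisfy $r<\lambda_H(\theta)-1$. If $\Delta\le1\le T$, then
\[
\E(\|\widehat f_{\mathcal S}-f\|^2)\le\min_{\varphi\in\mathcal S}\|\varphi-f\|^2+\CC\,\frac{1+\Delta D^{1+\varepsilon}}{T^r},
\]
where $\CC$ depends only on $H,\theta,R,L,r$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Fix $\alpha\in(1+r,\lambda_H(\theta))$ and $\beta\in(1,1/H)$, and put $\Lambda:=1+\Delta D^{1+\varepsilon}$.

\smallskip\noindent\textbf{Step 1: a Hilbert norm.} For a finite signed measure $\nu$, let
\[
\|\nu\|_D^2:=\frac1\pi\int_\R\frac{|\nu^*(\omega)|^2}{1+\omega^2/D^2}d\omega .
\]
By Plancherel's formula and the Cauchy--Schwarz inequality, $|\int\varphi d\nu|\le\|\varphi\|\,\|\nu\|_D$ for $\varphi\in\mathcal S$. With $\mu:=n^{-1}\sum_i\delta_{X_{t_i}}$, Pythagoras' theorem then gives
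\[
\|\widehat f_{\mathcal S}-f\|^2\le\min_{\varphi\in\mathcal S}\|\varphi-f\|^2+\|\mu-\E(\mu)\|_D^2 .
\]

\smallskip\noindent\textbf{Step 2: one unit of time.} For an integer $k\ge0$ and an $\mathcal F_k$-measurable variable $x$, put
\[
\mu_k(x):=\Delta\sum_{i\le n\,:\,k<t_i\le k+1}\delta_{\Phi_{k,t_i}(x)} .
\]
This measure has mass at most $2$, and $\mu=T^{-1}\sum_{0\le k<T}\mu_k(X_k)$. Let $|\omega|\ge1$, and expand $|\mu_k(x)^*(\omega)|^2$ as a double sum. With $v$ as in Lemma \ref{fourier}, the pairs with $|t_i-t_j|<v$ have total weight at most $\CC(\Delta+v)$. For any other pair, condition on $\mathcal F_{(t_i\vee t_j)-v}$ and apply that lemma. We obtain
\[
\E(|\mu_k(x)^*(\omega)|^2|\mathcal F_k)\le\CC(\Delta+(1+|\omega|)^{-\beta}),
\]
which is also true for $|\omega|<1$. In particular, $\E(\|\mu_k(x)\|_D^2)\le\CC\Lambda$.

Let $x'$ be another $\mathcal F_k$-measurable variable, and let $d:=|x-x'|\wedge1$. By (F1), $|\mu_k(x)^*(\omega)-\mu_k(x')^*(\omega)|\le\CC(1+|\omega|)d$. Taking a geometric mean of the two bounds gives, for $\delta\in(0,1/2)$,
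\[
\E(|\mu_k(x)^*(\omega)-\mu_k(x')^*(\omega)|^2|\mathcal F_k)
\le\CC d^{2\delta}(1+|\omega|)^{2\delta}\big(\Delta^{1-\delta}+(1+|\omega|)^{-\beta(1-\delta)}\big).
\]
Choose $\delta$ so small that $\beta(1-\delta)-2\delta>1$ and $1+2\delta\le(1+\varepsilon)(1-\delta)$. Integration in $\omega$ yields
\begin{equation}\label{unit}
\E(\|\mu_k(x)-\mu_k(x')\|_D^2)\le\CC(1+\Delta^{1-\delta}D^{1+2\delta})\E(d^{2\delta})\le\CC\Lambda\E(d^{2\delta}).
\end{equation}

\smallskip\noindent\textbf{Step 3: decomposition by length of memory.} For $j\ge0$, let $\mu_{k,j}:=\mu_k(\Phi_{k-2^j,k}(0))$, and let $\mu_{k,-1}:=0$. Both $X_k$ and $\Phi_{k-2^j,k}(0)$ belong to $\Phi_{k-2^j,k}(\mathcal K_{k-2^j})$. By (\ref{unit}) and Theorem \ref{sync} with $\mathfrak a=(\alpha-1)/(2\delta)$,
\[
\E(\|\mu_k(X_k)-\mu_{k,j}\|_D^2)\le\CC\Lambda2^{j(1-\alpha)} .
\]
So $\mu_k(X_k)=\sum_{j\ge0}\nu_{k,j}$ in mean square, where $\nu_{k,j}:=\mu_{k,j}-\mu_{k,j-1}$. The variable $\nu_{k,j}$ is $\mathcal G_{[k-2^j,k+1]}$-measurable, and $\E(\|\nu_{k,j}\|_D^2)\le\CC\Lambda2^{j(1-\alpha)}$.

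If $2^j\le T$, group the indices $k$ into at most $3T2^{-j}$ consecutive blocks of length $2^j$, and apply Lemma \ref{blocks}(1) to the centered block sums. If $2^j>T$, use the triangle inequality. In both cases,
\[
\E\Big(\Big\|\frac1T\sum_{0\le k<T}(\nu_{k,j}-\E(\nu_{k,j}))\Big\|_D^2\Big)
\le\CC\Lambda2^{j(1-\alpha)}\Big(1\wedge\frac{2^j}T\Big)^{\bH}
\le\CC\Lambda\frac{2^{j(1+r-\alpha)}}{T^r}.
\]
Since $\alpha>1+r$, the square roots of these bounds are summable in $j$. Therefore $\E(\|\mu-\E(\mu)\|_D^2)\le\CC\Lambda T^{-r}$.
\end{proof}

\begin{corollary}\label{upper}
Under Assumption \ref{a_b}, with $r$ as in Theorem \ref{risk} and $\Delta\le1\le T$, the estimator (\ref{sinc}) satisfies
\[
\E(\|\widehat f-f\|^2)\le\CC(\Delta^{\bH}+T^{-r}).
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{risk} with $\varepsilon=1$ and $D=\Delta^{-1/2}$. By Lemma \ref{fourier}, the bias term is $(2\pi)^{-1}\int_{|\omega|>D}|f^*|^2\le\CC\Delta^{\beta-1/2}$. Since $1/H+2H\ge2\sqrt2>5/2$, we have $1/H-1/2>\bH$. So we can choose $\beta$ with $\beta-1/2\ge\bH$.
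\end{proof}

\section{Lower bounds}\label{s_lower}
In this section $\theta>\theta_H$, $a:=\theta R^{-1/H}$ and $L\ge a/H$. An estimator is any measurable function of the path $(X_t)_{t\in[0,T]}$ with values in $\mathbb L^2(\R)$. Consider the drifts
\[
b_0(x):=-ax\mathbf 1_{x\le R}-\theta x^{-\gamma}\mathbf 1_{x>R}
\quad\text{and}\quad
b_1(x):=b_0(x)+(L-a)(R-|x|)_+ .
\]
Both belong to $\mathcal D(\theta,R,L)$. Let $X^0,X^1$ be their stationary solutions, driven by the same noise, and let $f_0,f_1$ be their densities.

The two drifts agree above $R$. So we look for an excursion above $R$ which covers the whole observation window. Since the noise has memory, such an excursion is correlated with the entire past, and this has to be controlled before the two laws can be compared.

\begin{theorem}\label{slow}
As $T\to\infty$,
\[
\inf_{\widetilde f}\max_{i=0,1}\E(\|\widetilde f(X^i)-f_i\|^2)\ge T^{1-\lambda_H(\theta)+o(1)} .
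\]
\end{theorem}
\begin{proof}
Let $U$ be the stationary solution with drift $-ax$. It is Gaussian, and $U_0\in\mathcal H_\R$. Since $-ax\le b_0(x)\le b_1(x)$, the construction in Corollary \ref{stationary} gives $U\le X^0\le X^1$. If $f_0=f_1$, then $X^0=X^1$, so $b_0(X^0)=b_1(X^0)$ at all times. This is impossible because $X^0$ enters $(-R,R)$. Hence $\|f_0-f_1\|>0$.

Write $\lambda:=\lambda_H(\theta)$ and $\ell:=2\lceil T\rceil$. The flow $\Phi$ and the events $E_k(t)$ refer to $b_1$. Fix $\delta\in(0,1)$, and put $M:=\delta\sqrt{\log\ell}$. There is $\cc_1>0$, not depending on $\delta$, such that for $\ell$ large each of the events
\begin{equation}\label{wild}
\{R+1+\osc_{[-1,0]}B>M\},\qquad\{|U_0|>M\},\qquad\{|\xi_0|>M\}
\end{equation}
has probability at most $\ell^{-8\varepsilon}$, where $\varepsilon:=\cc_1\delta^2$. Put $s:=\lceil\ell^\varepsilon\rceil$. All the estimates below are for $\ell$ large.

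\smallskip\noindent\textbf{Step 1: a long excursion with a recent start.} Let $A:=\{\Phi_{0,.}(R+1)>R\text{ on }[0,\ell]\}$. If the solution $V$ to (\ref{model}) started from $1$ survives, then $V+R$ satisfies the premise of (\ref{comparison}) with $x=R+1$. Hence
\[
p_\theta(\ell)\le\Pp(A)\le p_\theta(\ell/(R+1)^{1/H}),
\]
and $\Pp(A)=\ell^{-\lambda+o(1)}$.

For a constant $K\ge2$, let $\mathcal N:=\bigcup_{k\ge s}E_{-k}(k/K)$. By (\ref{angle}), the correlation of $\mathcal H_{[-k-1,-k+k/K]}$ and $\mathcal H_{\R_+}$ is at most $\rho:=\CC K^{H-1}$ for $k\ge s$, where $\CC$ does not depend on $K$. By (\ref{nelson}) and (\ref{excursion}),
\[
\Pp(A\cap\mathcal N)\le\Pp(A)^{1/(1+\rho)}\sum_{k\ge s}\big(\CC(k/K)^{-\alpha}\big)^{1/(1+\rho)}.
\]
Choose $K$ so large that $\varepsilon(\alpha/(1+\rho)-1)>\lambda\rho$. Then $\Pp(A\cap\mathcal N)=o(\Pp(A))$.

Outside $\mathcal N$, we have $\min_{[-2t,-t]}X^1\le R$ for every integer $t\ge s$. Indeed, otherwise the last time before $-2t$ at which $X^1=R$ lies in some $[-k-1,-k]$ with $k\ge2t$, and $E_{-k}(k/K)$ holds.

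On $A\setminus\mathcal N$, we can thus define $u$ as the last time in $[-2s,0]$ with $X^1_u\le R+1$. Then $\Phi_{u,.}(R+1)>R$ on $[u,\ell]$. For $u=0$, this is the event $A$. For $u<0$, this trajectory is $X^1$, which exceeds $R+1$ on $(u,0]$, and we conclude by monotonicity. Moreover $\min_{[-6s,-3s]}X^1\le R$.

There are at most $2s+1$ values of $\lceil u\rceil$. By stationarity, the following event $A_1$ has probability at least $\ell^{-\lambda-2\varepsilon}$:
\begin{gather*}
\min_{[-6s,-1]}X^1\le R,\quad\text{and for some }u\in[-1,0],\\
X^1_u\le R+1\quad\text{and}\quad\Phi_{u,.}(R+1)>R\text{ on }[u,\ell].
\end{gather*}

\smallskip\noindent\textbf{Step 2: control at the start of the excursion.} Let $K'$ be a large constant. On $A_1$, the drift is negative along $\Phi_{u,.}(R+1)$, so $\Phi_{u,t}(R+1)\le R+1+\osc_{[-1,t]}B$ for $t\in[0,\ell]$. Up to an event of probability $\CC e^{-\cc(\log\ell)^2}$, $A_1$ is therefore contained in
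\[
A_2:=\{\Phi_{K',.}(\log\ell)>R\text{ on }[K',\ell]\}\in\mathcal G_{[K',\infty)},
\]
and $\Pp(A_2)\le\ell^{-\lambda+o(1)}$.

The events (\ref{wild}) are attached to the spaces $\mathcal H_{[-1,0]}$, $\R U_0$ and $\R\xi_0$. The correlation of each of these spaces with $\mathcal H_{[K',\infty)}$ tends to $0$ as $K'\to\infty$. This follows from (\ref{angle}), after approximating $U_0$ and $\xi_0$ by elements of spaces $\mathcal H_I$ with $I$ bounded. By (\ref{nelson}), for $K'$ large, each event in (\ref{wild}) meets $A_2$ with probability at most $\ell^{-\lambda-4\varepsilon}$.

On $A_1$ and outside the events (\ref{wild}),
\[
-M\le U_0\le X_0^0\le X_0^1\le\Phi_{u,0}(R+1)\le M .
\]
Hence, with probability at least $\ell^{-\lambda-2\varepsilon}/2$, we have $|X_0^0|,|X_0^1|,|\xi_0|\le M$ together with
\begin{equation}\label{outside}
\min_{[-6s,-1]}X^1\le R\quad\text{and}\quad\Phi_{0,.}(M)>R\text{ on }[0,\ell].
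\end{equation}

\smallskip\noindent\textbf{Step 3: a common part of the two laws.} From now on, $\cc$ and $\CC$ do not depend on $\delta$. The process $B^\perp:=B-\xi_0h$ is independent of $\xi_0$. It has the same increments as $B$ within $(-\infty,-1]$ and within $\R_+$. So it determines $X^0_{-1}$, $X^1_{-1}$, the maps $\Phi_{0,t}$ for $t\ge0$, and the event (\ref{outside}).

Given $B^\perp$, we have $X_0^i=G_i(\xi_0)$. By (F2), the difference quotients of $G_i$ lie between $e^{-L}\mathfrak h$ and $e^L\mathfrak h$. Let $A_3\in\sigma(B^\perp)$ be the event that (\ref{outside}) holds and that $|G_i(0)|\le(1+e^L\mathfrak h)M$ for $i=0,1$. By Step 2, $\Pp(A_3)\ge\ell^{-\lambda-2\varepsilon}/2$.

On $A_3$, $G_i^{-1}([M,M+1])\subset[-\CC M,\CC M]$. So the conditional density of $X_0^i$ given $B^\perp$ is at least $q:=\cc\ell^{-\CC\delta^2}$ on $[M,M+1]$. On the event $F^i:=A_3\cap\{X_0^i\in[M,M+1]\}$, we have $X^i=\Phi_{0,.}(X_0^i)>R$ on $[0,\ell]$, because the two drifts agree above $R$. Therefore, for every measurable set $\Gamma$ of paths on $[0,\ell]$,
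\[
\Pp(F^i\cap\{X^i\in\Gamma\})\ge\nu(\Gamma):=q\int_M^{M+1}\Pp(A_3\cap\{\Phi_{0,.}(x)\in\Gamma\})dx .
\]
The measure $\nu$ does not depend on $i$, and its mass is $q\Pp(A_3)$.

\smallskip\noindent\textbf{Step 4: summation over the starting time.} For $k=1,\dots,\ell/2$, let $F_k^i$ be the event $F^i$ with the origin of time moved to $-k$. On this event, $X^i>R$ on $[-k,\ell-k]\supset[0,T]$, while $X^i\le X^1\le R$ at some time of $[-k-6s,-k-1]$. So $F^i_k\cap F^i_{k'}=\emptyset$ if $|k-k'|>6s$, and $\sum_k\mathbf 1_{F_k^i}\le6s+1$.

Let $\nu_k$ be the image of $\nu$ under the map $x\mapsto(x_{k+t})_{t\in[0,T]}$. By stationarity, the laws of $X^0$ and $X^1$ on $[0,T]$ both dominate the measure $(6s+1)^{-1}\sum_k\nu_k$. Its mass is at least $\cc\ell^{1-\lambda-3\varepsilon-\CC\delta^2}$. Integrating
\[
\|\widetilde f-f_0\|^2+\|\widetilde f-f_1\|^2\ge\|f_0-f_1\|^2/2
\]
against it, we bound the maximal risk from below by $\cc T^{1-\lambda-\CC\delta^2}$. Since $\delta$ is arbitrary, the theorem follows.
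\end{proof}

The other lower bound comes from fractional Ornstein--Uhlenbeck processes. Their parametric rates are well known (see for instance \cite{LNT,CT}), and we give a direct proof in the stationary setting.

\begin{proposition}\label{fast}
For $T$ large, $\inf_{\widetilde f}\sup_{b\in\mathcal D(\theta,R,L)}\E(\|\widetilde f-f_b\|^2)\ge\cc T^{-\bH}$.
\end{proposition}
\begin{proof}
Fix $a_1\in(a,L)$. For $(a',m)$ close to $(a_1,0)$, the drift $-a'(x-m)$ belongs to $\mathcal D(\theta,R,L)$. Its stationary solution is Gaussian, with mean $m$, variance $H\Gamma(2H)(a')^{-2H}$, and spectral density proportional to $|\omega|^{1-2H}/((a')^2+\omega^2)$ (see \cite{CKM}). Let $X=\Psi(B)$ be the solution for $(a_1,0)$, where $\Psi(B)_t:=\int_{-\infty}^te^{-a_1(t-u)}dB_u$.

Changing one of the two parameters by $T^{-\bH/2}$ changes the density by at least $\cc T^{-\bH/2}$ in $\mathbb L^2(\R)$. By the two-point method \cite[Theorem 2.2]{TSY}, it is enough to find such a change for which the Kullback--Leibler divergence between the laws on $[0,T]$ stays bounded.

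\smallskip\noindent\textbf{Case $H\ge1/2$.} Take $m=T^{H-1}$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[0,1]$, and put $g(t):=m\chi(t/T)$. On $[0,T]$, $X+m$ coincides with $X+g=\Psi(B+\int(g'+a_1g))$. By the Cameron--Martin formula, the divergence is at most
\[
\CC\int_\R|\omega|^{2H-1}(a_1^2+\omega^2)|g^*(\omega)|^2d\omega\le\CC m^2T^{2-2H}=\CC .
\]

\smallskip\noindent\textbf{Case $H<1/2$.} Take $a'=a_1+T^{-1/2}$, and let $X'$ be the corresponding solution, driven by $B$. With $\chi(t):=1\wedge(1+t)_+$, the process $X+\chi(X'-X)$ equals $X'$ on $[0,T]$. Up to time $T$, it also equals $\Psi(B+\int u)$, where
\[
u:=\big(\chi'(X'-X)-T^{-1/2}\chi X'\big)\mathbf 1_{[-1,T]} .
\]
Adding $\int u$ to $B$ amounts to adding to $W$ the adapted drift $v_t:=\cc\int_{-1}^t(t-t')^{-H-1/2}u_{t'}dt'$ on $[-1,T]$. The entropy of a Brownian motion with adapted drift $v$, relative to Wiener measure, is at most $\frac12\E(\int v^2)$ (see \cite[Proposition 1]{LEHEC}). We apply this conditionally on $\mathcal F_{-1}$. The divergence is then at most
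\[
\CC\int_\R|\omega|^{2H-1}\E(|u^*(\omega)|^2)d\omega\le\CC\Big(\sup_\omega\E(|u^*(\omega)|^2)+\E(\|u\|^2)\Big)\le\CC .
\]
The last inequality holds because $\E((X_t'-X_t)^2)\le\CC$ and the spectral density of $X'$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
The condition $n\Delta^2\le1$ means that $\Delta\le1/T$. So Corollary \ref{upper} bounds the maximal risk of $\widehat f$ by $\CC T^{-r}$. We can take $r=\bH$ if $\theta>\theta_H^*$, and any $r\in(0,\lambda_H(\theta)-1)$ otherwise. The matching lower bounds are Proposition \ref{fast} and Theorem \ref{slow}.
\end{proof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Every dissipative drift considered in \cite{MARIE} belongs to a class with $\theta>\theta_H^*$. In Theorem \ref{risk}, the variance bound does not grow with the space as long as $\Delta D^{1+\varepsilon}\le1$. In a nested family of such spaces, the largest one is thus as good as the oracle up to $\CC T^{-r}$, and no penalty has to be calibrated. For earlier parametric rates of projection estimators from continuous-time processes, see Comte and Merlev\`ede \cite{CM}.
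\item The minimax exponent tends to $0$ as $\theta$ decreases to $\theta_H$. Hence, if $L>\theta_HR^{-1/H}/H$, no polynomial rate holds uniformly on $\bigcup_{\theta>\theta_H}\mathcal D(\theta,R,L)$.
\item For $H\ne1/2$ and $\theta>0$, we have no closed formula for $\lambda_H(\theta)$. In the slow regime, we determine the exponent of the mean squared risk but not the lower order factors. The proof of Theorem \ref{sync} uses the order of the real line, and does not extend as it stands to systems.
\end{enumerate}

\end{document}
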